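# A QUADRATIC LOWER BOUND FOR CONJUGATE GRADIENT-TYPE ALGORITHMS FOR MONOTONE NONLINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Conjugate Gradient (CG) method solves a symmetric positive definite system in $n$ unknowns with $O(n)$ vector operations. We prove that no choice of CG parameters carries this property over to monotone nonlinear equations. We consider all deterministic or randomized algorithms that generate their vectors by linear combinations, residual evaluations and Jacobian–vector products. Memory, line searches and the computation of coefficients are free. For each such algorithm and all large $n$, there is a smooth strongly monotone equation, with symmetric Jacobian and condition number at most $n^{12}$, on which halving the error takes $\Omega(n^2)$ vector operations. In this model the bound is optimal up to a factor $\log n$. It follows that a method of this kind that keeps $m$ vectors needs $\Omega(n^2/m)$ evaluations, and this order is attained on the same equations for $3\le m\le n$.

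**Mathematics Subject Classification.** 90C30, 65H10, 90C60.

**Keywords.** Monotone equations, three-term conjugate gradient method, limited memory, lower complexity bound.

## 1. Introduction

We study the cost of solving

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone. Examples include the optimality conditions of smooth convex programs and of convex–concave games without constraints.

Newton and quasi-Newton methods for (1.1) work with an $n\times n$ matrix, which CG methods replace by a few vectors. For symmetric positive definite linear systems, the CG method still terminates within $n$ iterations [15]. A large literature seeks formulas that make such short recurrences efficient on nonlinear problems.

Write $F_k=F(x_k)$, $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=F_k-F_{k-1}$. Dai and Liao [7] determined the CG parameter $\beta_k$ from the condition

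$$d_k^Ty_{k-1}=-tF_k^Ts_{k-1}, \tag{1.2}$$

and Andrei [1] asked for the best value of $t$. Narushima *et al.* [18] introduced the three-term direction

$$d_k=-F_k+\beta_kd_{k-1}-\beta_k\frac{F_k^Td_{k-1}}{F_k^Tp_k}\,p_k . \tag{1.3}$$

Sabi'u and Shah [22] combined (1.2) and (1.3), taking $p_k=F_k$ and the values of $t$ proposed in [2]. Their next iterate is the projection of Solodov and Svaiter [23],

$$w_k=x_k+\alpha_kd_k,\qquad x_{k+1}=x_k-\frac{F(w_k)^T(x_k-w_k)}{\|F(w_k)\|^2}F(w_k). \tag{1.4}$$

They proved global convergence, and further parameter choices continue to appear [14]. Such results leave open how efficient the best possible choice could be.

Several kinds of lower bounds are known. The classical ones [13, 19, 20] need a dimension at least as large as the number of iterations. The matrix–vector bounds for linear systems [5, 9] likewise cannot exceed $n$. The Faber–Manteuffel theorem [10] restricts the matrices that admit optimal short recurrences, but it gives no obstruction in the symmetric case. Das Gupta *et al.* [8] give worst-case examples for particular nonlinear CG formulas.

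The closest earlier work concerns algorithms with a limited number of bits of memory. Marsden *et al.* [17], Blanchard *et al.* [4], and Chen and Peng [6] proved superlinear query bounds for nonsmooth convex minimization. For nearly linear memory, their exponents are at most $4/3$. Larger bounds are known for feasibility problems [3, 4], where the oracle need not come from a function. Our model is incomparable with theirs. It restricts how vectors are formed, but allows exact real arithmetic, exact line searches and unlimited records of the past.

The aim of this paper is to determine what any choice of parameters can achieve. We count *vector operations*: linear combinations of two vectors, evaluations of $F$, and Jacobian–vector products. For algorithms that generate all their vectors in this way, and for large $n$, we prove the following.

* Halving the error can require $\Omega(n^2)$ vector operations, even when $F$ is a smooth strongly monotone gradient with condition number at most $n^{12}$ (Theorem 3.7). The classical center of gravity method shows that $O(n^2\log n)$ always suffice for such condition numbers.
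* A method that keeps $m$ vectors can require $\Omega(n^2/m)$ evaluations (Corollary 3.8). This order is exact on our equations for $3\le m\le n$ (Proposition 4.2).
* For gradients with condition number $n^a$, a worst-case count of $n^{1+o(1)}$ vector operations is possible if and only if $a\le2$ (Section 4).

In particular, (1.3)–(1.4) with $p_k=F_k$ needs $\Omega(n^2)$ iterations in the worst case, however $\beta_k$, $t$ and $\alpha_k$ are chosen.

Our equations use a smoothed form of Nemirovski's chain function [13, 19]. Hiding such a chain behind a linear problem is an idea of Marsden *et al.* [17]. Here each new direction of the chain arrives mixed with a random vector, and the mixing is switched off once that link is passed. We show that cancelling one such vector takes $\Omega(n)$ scalar coefficients, and that $\Omega(n)$ cancellations must be done in sequence.

Section 2 describes the algorithms. Section 3 proves the lower bound, Section 4 shows its sharpness, and Section 5 concludes.

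## 2. A general conjugate gradient-type algorithm

We assume that, for some $0<\mu\le L$ and all $x,y\in\mathbb R^n$:

(i) $F$ is strongly monotone, that is, $(F(x)-F(y))^T(x-y)\ge\mu\|x-y\|^2$.

(ii) $F$ is Lipschitz continuous, that is, $\|F(x)-F(y)\|\le L\|x-y\|$.

Then (1.1) has a unique root $x^*$. We call $\kappa=L/\mu$ the condition number, and we place the origin at the starting point.

**Algorithm 2.1** (General recurrence with search width $b$).

**Step 0.** Let the list $\mathcal L_0$ consist of the zero vector. Set $k=0$.

**Step 1** (free search). Inspect $F$ at any or all linear combinations of at most $b$ members of $\mathcal L_k$. The derivatives of $F$ and a potential $f$ with $F=\nabla f$ may also be inspected there, when they exist.

**Step 2** (one vector operation). Choose $a,a'\in\mathcal L_k$ and $\alpha,\alpha'\in\mathbb R$. Form $\mathcal L_{k+1}$ by appending one of

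$$\alpha a+\alpha'a',\qquad F(a),\qquad F'(a)a'. \tag{2.1}$$

**Step 3.** Set $k=k+1$ and return to Step 1.

The choices in Step 2 may be arbitrary measurable functions of a random seed and of everything observed so far. They may use all coordinates of all past vectors. Their computation is not charged.

Limited-memory methods have a simpler description. An *$m$-vector method* keeps a subspace $S_k$ of dimension at most $m$, starting with $S_0=\{0\}$. It searches $S_k$ freely, as in Step 1, and remembers all observations. In one step it chooses $a,a'\in S_k$ and a new subspace

$$S_{k+1}\subset S_k+\operatorname{span}\{z\},\qquad z=F(a)\ \text{ or }\ z=F'(a)a'. \tag{2.2}$$

Each step counts as one evaluation.

**Lemma 2.2.** *A step of an $m$-vector method can be simulated by at most $4m$ vector operations of Algorithm 2.1 with $b=m$.*

*Proof.* Maintain $m$ list members whose span contains $S_k$. Forming $a$, $a'$ and $z$ takes at most $2m+1$ operations. Denote the $m$ members together with $z$ by $a_1,\dots,a_{m+1}$. Since $\dim S_{k+1}\le m$, the subspace $S_{k+1}$ lies in the image of a hyperplane of coefficient vectors in $\mathbb R^{m+1}$. Hence it lies in the span of $m$ vectors $a_i+\nu_ia_{i_0}$, $i\ne i_0$, for a suitable index $i_0$. Forming these takes $m$ more operations. □

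**Remarks**

(1) An iteration of (1.3)–(1.4) with $p_k=F_k$ takes five vector operations, which produce $F_k$, $d_k$, $w_k$, $F(w_k)$ and $x_{k+1}$. Every line search is free when $b=2$.

(2) Other usual third vectors, such as $y_{k-1}$, $s_{k-1}$ and $F(w_{k-1})$, also give $O(1)$ operations per iteration. Limited-memory BFGS with a scalar initial matrix, Anderson acceleration and restarted Newton–GMRES are $O(m)$-vector methods when their memory parameter is $m$.

(3) The model does not cover preconditioners, coordinatewise operations on the vectors, or third vectors supplied from outside the recurrence.

## 3. Complexity analysis

Fix $\theta\in(0,1]$. The quadratic bound corresponds to $\theta=1$. Throughout this section, $n$ is sufficiently large in terms of $\theta$, and $C$ denotes absolute constants. Put

$$r=2\lfloor n^\theta/4\rfloor,\quad q=n-r,\quad \gamma=\frac1{4r^2},\quad \sigma=\frac1{r^{3/2}q^{1/2}},\quad \ell=\Big\lfloor\frac{\theta^2n}{4000}\Big\rfloor . \tag{3.1}$$

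Thus $q\ge n/2$ and $r/2\ge n^\theta/5$.

Write $x=(u,v)\in\mathbb R^r\times\mathbb R^q$, and let $e_1,\dots,e_r$ be the unit vectors of the first block. We identify $v\in\mathbb R^q$ with $(0,v)$ and set

$$V_j=\{(u,v):u_i=0\text{ for }i>j\},\qquad 0\le j\le r.$$

With $R=q^2r^2$, define

$$\omega_i=R^{i/q},\qquad \lambda_i=1+r^8\omega_i,\qquad A=\operatorname{diag}(1,\dots,1,\lambda_1,\dots,\lambda_q),$$

and write $\|x\|_A^2=x^TAx$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Let $\xi_1,\dots,\xi_r$ be independent random variables with a fixed smooth density supported in $[0,1/4]$. Define

$$N(u)=\mathbb E\max_{1\le j\le r}\{-u_j-\gamma j-\gamma\xi_j\}. \tag{3.2}$$

This function is convex and $C^\infty$. The numbers $-\partial_jN$ are nonnegative and sum to $1$, and $|N(u)|\le\|u\|_\infty+1$. Moving one derivative onto the density gives $|\partial_i\partial_jN|\le C/\gamma$. Moreover, the index $j$ can be deleted from (3.2) near any point at which

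$$u_j+\gamma j>u_i+\gamma i+\gamma/4\quad\text{for some }i. \tag{3.3}$$

**Problem 3.1.** Choose vectors $c_1,\dots,c_r$, called *keys*, from $\mathcal C=\{\sigma,2\sigma,\dots,r\sigma\}^q$. Let $F=\nabla f$, where

$$f(x)=\tfrac12\|x\|_A^2+\chi\big(\|x\|_A^2/K^2\big)\,N(T(x)),\qquad T_j(x)=u_j+\chi(8u_j/\gamma)\,c_j^Tv. \tag{3.4}$$

The absolute constant $K\ge2$ is fixed in the next lemma.

Outside the ellipsoid $E=\{x:\|x\|_A\le2K\}$ we have $F(x)=Ax$. Since $\|c_j\|\le r^{-1/2}$ and $\|v\|\le r^{-4}\|x\|_A$, we also have

$$|c_j^Tv|\le r^{-9/2}\|x\|_A . \tag{3.5}$$

**Lemma 3.2.** *If $K$ is a sufficiently large absolute constant, then for all keys $F$ satisfies* (i) *and* (ii) *with $\mu=1/2$ and $\kappa\le n^{2+10\theta}$.*

*Proof.* It suffices to bound $f''$ on $E$. Put $\zeta(x)=\chi(\|x\|_A^2/K^2)$ and $G=N\circ T$. For $x\in E$ and $h\in\mathbb R^n$,

$$|\zeta'h|\le CK^{-1}\|h\|_A,\qquad |\zeta''[h,h]|\le CK^{-2}\|h\|_A^2 .$$

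By (3.5),

$$|T_j'h|\le\big(1+CK\gamma^{-1}r^{-9/2}+r^{-1/2}\big)\|h\|\le2\|h\|,$$

$$|T_j''[h,h]|\le C(K\gamma^{-2}+\gamma^{-1})r^{-9/2}\|h\|_A^2\le CKr^{-1/2}\|h\|_A^2 .$$

It follows that $|G'h|\le2\|h\|_A$. Also $|G|\le2K+2$ on $E$. Now

$$f''[h,h]=\|h\|_A^2+\zeta N''[T'h,T'h]+\Big(\zeta\sum_j\partial_jN\,T_j''[h,h]+2(\zeta'h)(G'h)+G\,\zeta''[h,h]\Big).$$

The bracket has absolute value at most $C(Kr^{-1/2}+K^{-1})\|h\|_A^2$. Taking first $K$ and then $n$ large makes this at most $\frac12\|h\|_A^2$. The term containing $N''$ lies between $0$ and $Cr^4\|h\|^2$. Since $I\preceq A\preceq(1+r^{10}q^2)I$, we obtain

$$\tfrac12I\preceq F'(x)\preceq2r^{10}q^2I .$$

Finally, $4r^{10}q^2\le n^{2+10\theta}$. □

**Lemma 3.3.** *The root is $x^*=(u^*,0)$, where $u^*$ does not depend on the keys and $3/(4r)\le u_j^*\le5/(4r)$ for all $j$. Every $x\in V_{r/2}$ satisfies*

$$\|x-x^*\|>\tfrac12\|x^*\|\qquad\text{and}\qquad \|F(x)\|>\frac{\|F(0)\|}{4\sqrt n}. \tag{3.6}$$

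*Proof.* Let $u^*$ minimize $\frac12\|u\|^2+N(u)$. Then $u^*=-\nabla N(u^*)$, so its coordinates have mean $1/r$. If $u_j^*$ is the largest one, then $\partial_jN(u^*)\neq0$, so (3.3) fails. Therefore $u_j^*\le u_i^*+\gamma r=u_i^*+1/(4r)$ for every $i$, which gives the bounds on $u^*$.

In particular, all coordinates of $u^*$ exceed $\gamma/4$, and $\|(u^*,0)\|_A\le1$. Near $(u^*,0)$ we thus have $f=\frac12\|x\|_A^2+N(u)$, so this point is the root.

For $x\in V_{r/2}$, the last $r/2$ coordinates of $u$ vanish. Hence

$$\frac{\|x-x^*\|^2}{\|x^*\|^2}\ge\frac{9}{9+25}>\frac14,\qquad \|F(x)\|\ge\tfrac12\|x-x^*\|\ge\frac3{8\sqrt{2r}}.$$

At the origin only the index $1$ survives (3.3). So $F(0)=-(e_1+c_1)$ and $\|F(0)\|\le\sqrt2$. Since $r\le n/2$, (3.6) follows. □

The next lemma shows that, before the link $j$ is passed, an evaluation involves at most one key. It also shows that $e_j$ is supplied only in the combination $e_j+c_j$.

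**Lemma 3.4.** *Let $1\le j\le r$ and $x\in V_j$. Suppose that $x\notin E$ or $|u_j|<\gamma/8$. Then $f$ is independent of $c_{j+1},\dots,c_r$ near $x$. Moreover, there is a vector $g\in\{c_1,\dots,c_{j-1},e_j+c_j\}$ such that, for every $h$,*

$$F(x),\ F'(x)h\ \in\ \operatorname{span}\{Ax,Ah,g,e_1,\dots,e_{j-1}\}. \tag{3.7}$$

*Proof.* The claim is clear if $x\notin E$, so let $x\in E$. Call an index $i$ *small* if $|u_i|\le\gamma/4$. All indices $i\ge j$ are small. Let $i_0\le j$ be the first small index. For any other small index $i$, and for all keys, (3.5) gives

$$T_i(x)+\gamma i-T_{i_0}(x)-\gamma i_0\ge\gamma-\gamma/2-4Kr^{-9/2}>\gamma/4 .$$

By (3.3), all small indices except $i_0$ can be deleted near $x$.

An index $i$ that is not small satisfies $i<j$, and $T_i=u_i$ near $x$. If $i_0<j$, then $T_{i_0}$ is a function of $u_{i_0}$ and $c_{i_0}^Tv$, and we take $g=c_{i_0}$. If $i_0=j$, then $T_j=u_j+c_j^Tv$ near $x$, and we take $g=e_j+c_j$.

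In both cases $f$ is locally a smooth function of $\|x\|_A^2$, $u_1,\dots,u_{j-1}$ and $g^Tx$, and this function does not involve the keys. Differentiating once and twice gives (3.7). □

We next show that a polynomial of degree at most $\ell$ cannot damp almost all coordinates of a key. The argument is of the type used for minimum modulus theorems in the theory of entire functions.

**Lemma 3.5.** *If $p$ is a polynomial of degree at most $\ell$ with $p(0)=1$, then $|p(\omega_i)|>1/2$ for at least $\theta q/4$ indices $i$.*

*Proof.* Write $p(z)=\prod_\nu(1-z/z_\nu)$. Replacing each $z_\nu$ by $|z_\nu|$ does not increase $|p|$ on $[1,\infty)$. Neither does deleting the factors with $|z_\nu|\le1/2$. We may therefore assume that $p$ is nonconstant and that all its roots are real and exceed $1/2$.

Let $B=\{\omega>0:|p(\omega)|\le1/2\}$ and $a=\min B>0$. Each component of $B$ contains a root, so $B$ is a union of at most $\ell$ intervals. Using principal branches, put

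$$\Lambda(z)=\log2+\sum_\nu\log(1-z/z_\nu).$$

This function is positive on $(-\infty,a)$. Its imaginary part is negative in the upper half-plane and positive in the lower one. Hence $\log\Lambda$ is analytic in $\mathbb C\setminus[a,\infty)$.

Write the imaginary part of $\log\Lambda(\omega+i0)$ as $-\varphi(\omega)$, where $0\le\varphi\le\pi$. On $B$ we have $\operatorname{Re}\Lambda=\log|2p|\le0$, so $\varphi\ge\pi/2$ almost everywhere on $B$.

The function $\log\Lambda$ has finitely many singularities on the cut, each at most logarithmic, and it is $O(\log\log|z|)$ at infinity. Cauchy's formula around the cut therefore gives, for $\rho>0$,

$$\log\frac{\Lambda(-\rho)}{\Lambda(0)}=\frac1\pi\int_a^\infty\varphi(\omega)\Big(\frac1\omega-\frac1{\omega+\rho}\Big)d\omega .$$

Taking $\rho=qR$, we obtain

$$\int_{B\cap[1,R]}\frac{d\omega}{\omega}\le2\Big(1+\frac1q\Big)\log\big(1+\ell\log_2(1+2qR)\big)\le(2+o(1))\log n .$$

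The numbers $\log\omega_i$ have spacing $(\log R)/q$, and $\log R=(2+2\theta+o(1))\log n$. So the number of points $\omega_i$ in $B$ is at most

$$\Big(\frac1{1+\theta}+o(1)\Big)q+\ell\le\Big(1-\frac\theta4\Big)q .$$

Here we used $1/(1+\theta)\le1-\theta/2$ and $\ell\le\theta q/16$. □

We say that a list *opens* $j$ if some linear combination of at most $\ell$ of its members lies in $E$ and has $|u_j|\ge\gamma/8$.

Fix $j$ and the keys $c_1,\dots,c_{j-1}$. For $c\in\mathcal C$, a *$c$-extension* of a list is obtained by appending successively $\ell$ vectors of the form

$$\alpha_1a+\alpha_2a'+\alpha_3Aa+\alpha_4Aa'+\alpha_5g+e. \tag{3.8}$$

Here $a$ and $a'$ are already in the list, $g\in\{c_1,\dots,c_{j-1},e_j+c\}$, and $e\in\operatorname{span}\{e_1,\dots,e_{j-1}\}$. All these choices may depend on $c$.

**Lemma 3.6.** *Fix a list of at most $n^2/2$ vectors in $V_{j-1}$. The proportion of $c\in\mathcal C$ for which some $c$-extension opens $j$ is at most $r^{-\theta q/16}$.*

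*Proof.* We use Warren's theorem [24] in the form given in [11]: if $M\ge D$, then $M$ real polynomials of degree at most $\Delta$ in $D$ variables take at most $(8\mathrm e\Delta M/D)^D$ sign patterns in $\{-,0,+\}^M$.

A *scheme* specifies the positions of $a,a'$ and the choice of $g$ for each of the $\ell$ appended vectors. It also specifies $\ell$ positions for a final linear combination $x$. The extended list has at most $n^2$ members, so there are at most $n^{5\ell}n^{2\ell}=n^{7\ell}$ schemes.

Fix a scheme, and collect all the coefficients, including those of the final combination, in $\alpha\in\mathbb R^{6\ell}$. The subspace spanned by $e_1,\dots,e_{j-1}$ is invariant under $A$. Modulo this subspace, induction on (3.8) gives

$$x=P_\alpha(A)(e_j+c)+z_\alpha,\qquad z_\alpha\in V_0,\quad \deg P_\alpha\le\ell. \tag{3.9}$$

The coefficients of $P_\alpha$ and the coordinates of $z_\alpha$ are polynomials in $\alpha$ of degree at most $\ell+1$. These polynomials do not depend on $c$.

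Suppose that $x\in E$ and $|u_j|\ge\gamma/8$. Divide the coefficients of the final combination by $u_j$. Then $P_\alpha(1)=1$, and the second block of the rescaled vector satisfies

$$\|v\|\le r^{-4}\cdot16K/\gamma=64Kr^{-2}.$$

So at most $16\|v\|^2/\sigma^2=O(q/r)$ coordinates of $v$ have modulus $\sigma/4$ or more. Apply Lemma 3.5 to $p(z)=P_\alpha(1+r^8z)$. We find a set $I$ of at least $\theta q/8$ indices such that

$$|P_\alpha(\lambda_i)|>\tfrac12,\qquad \big|P_\alpha(\lambda_i)c^{(i)}+z_\alpha^{(i)}\big|<\sigma/4,\qquad i\in I, \tag{3.10}$$

where superscripts denote coordinates in $\mathbb R^q$.

Consider the $qr$ polynomials in $\alpha$

$$\big(P_\alpha(\lambda_i)\nu\sigma+z_\alpha^{(i)}\big)^2-\sigma^2/16,\qquad 1\le i\le q,\quad1\le\nu\le r .$$

Their degree is at most $2\ell+2\le6\ell$, so they take at most $(8\mathrm eqr)^{6\ell}\le n^{18\ell}$ sign patterns. By (3.10), for each $i\in I$ exactly one value of $\nu$ gives a negative sign, and $c^{(i)}=\nu\sigma$ for this value.

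Thus the scheme, the sign pattern and the set $I$ determine at least $\theta q/8$ coordinates of $c$. There are at most $2^q$ sets $I$. The required proportion is therefore at most

$$n^{25\ell}\,2^q\,r^{-\theta q/8}.$$

Since $n\le r^{2/\theta}$ and $\ell\le\theta^2q/2000$, we have $n^{25\ell}\le r^{\theta q/40}$. Also $2^q\le r^{\theta q/32}$ for large $n$. The lemma follows. □

**Theorem 3.7.** *Let $0<\theta\le1$ and $\eta=\theta^2/20000$, and let $n$ be sufficiently large in terms of $\theta$. For every instance of Algorithm 2.1 with $b\le\eta n$, there is a $C^\infty$ gradient map $F$ on $\mathbb R^n$ with the following properties. It is a member of Problem 3.1 and satisfies* (i) *and* (ii) *with $\kappa\le n^{2+10\theta}$. With probability at least $1-2^{-n}$ over the random seed, the inequalities* (3.6) *hold for every*

$$x\in\operatorname{span}\mathcal L_k,\qquad k\le\eta\,n^{1+\theta}.$$

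*Proof.* Fix the seed, and draw the keys independently and uniformly from $\mathcal C$. Let $k^*=\lfloor\eta n^{1+\theta}\rfloor$ and $k_0=0$. For $1\le j\le r/2$, let $k_j$ be the first $k\in[k_{j-1},k^*]$ at which $\mathcal L_k$ opens $j$. Put $k_j=\infty$ if there is none.

We claim that, up to the time $\min\{k_j,k^*\}$, the lists lie in $V_j$ and are determined by $c_1,\dots,c_j$. We also claim that these keys determine $k_j$.

For $j=0$ this is clear. Assume the claim for $j-1$. If $k_{j-1}=\infty$, nothing remains to be proved. Otherwise let $k_{j-1}\le k<\min\{k_j,k^*\}$, and suppose that the lists up to $\mathcal L_k$ lie in $V_j$ and are determined by $c_1,\dots,c_j$. Since $\mathcal L_k$ does not open $j$ and $b\le\ell$, Lemma 3.4 applies at every member of $\mathcal L_k$ and at every point inspected so far. Hence the observations, the next choice and the next vector depend only on $c_1,\dots,c_j$. By (3.7), the next vector lies in $V_j$ and has the form (3.8) with $c=c_j$. Finally, opening $j$ is a property of the list alone. This proves the claim.

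Now condition on values of $c_1,\dots,c_{j-1}$ for which $k_{j-1}<\infty$. Then $\mathcal L_{k_{j-1}}\subset V_{j-1}$ is fixed, while $c_j$ is still uniform. If $k_j\le k_{j-1}+\ell$, then some $c_j$-extension of this list opens $j$, after padding with zero vectors if necessary. By Lemma 3.6, this has probability at most $r^{-\theta q/16}$.

Consequently, except with probability $r\cdot r^{-\theta q/16}\le2^{-n}$, we have $k_j\ge k_{j-1}+\ell+1$ for all $j\le r/2$. Since

$$\frac r2(\ell+1)>\frac{n^\theta}5\cdot\frac{\theta^2n}{4000}\ge k^*,$$

this forces $k_{r/2}=\infty$. The claim then gives $\mathcal L_{k^*}\subset V_{r/2}$, and Lemma 3.3 gives (3.6).

The probability bound holds for every seed. By averaging, it holds over the seed for some fixed choice of keys. Lemma 3.2 completes the proof. □

**Corollary 3.8.** *With $\theta$, $\eta$ and $n$ as above, let $1\le m\le n$. For every $m$-vector method, there is a member of Problem 3.1 such that, with probability at least $1-2^{-n}$, the inequalities* (3.6) *hold for every*

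$$x\in S_k,\qquad k\le\frac{\eta\,n^{1+\theta}}{5m}.$$

*Proof.* For $m\le\eta n$, combine Lemma 2.2 with Theorem 3.7. For $m>\eta n$, we have $k\le n^\theta/5\le r/2$. Points of $V_{j-1}$ have $u_j=0$, so Lemma 3.4 gives $S_k\subset V_k$ by induction. Lemma 3.3 then applies. □

## 4. Sharpness and comparison

We first count the vector operations of the center of gravity method of Levin [16] and Newman [21]. Its coefficients are expensive to compute, and it serves here only to show that Theorem 3.7 is nearly optimal in our model. The argument is classical.

**Proposition 4.1.** *Let* (i) *and* (ii) *hold with known $\mu$ and $L$, and let $0<\epsilon<1$. Algorithm 2.1 can produce a point with $\|x-x^*\|\le\epsilon\|x^*\|$ using no free searches, $O(n\log(2\kappa/\epsilon))$ evaluations and $O(n^2\log(2\kappa/\epsilon))$ vector operations.*

*Proof.* Start with the ball about $0$ of radius $2\|F(0)\|/\mu$. This radius lies between $2\|x^*\|$ and $2\kappa\|x^*\|$. At each step, evaluate $F$ at the centroid $z$ of the current body. Stop if $F(z)=0$, and otherwise keep the part where $F(z)^T(x-z)\le0$.

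By symmetry, $z$ lies in the span of the earlier residuals, so it is formed in at most $n$ operations. By Grünbaum's theorem [12], each cut keeps at most the fraction $1-1/\mathrm e$ of the volume.

Put $\rho=\epsilon\|x^*\|/\kappa^2$. If $\|z-x^*\|\ge\kappa\rho$, then (i) and (ii) show that the cut keeps the ball of radius $\rho$ about $x^*$. Comparing volumes, some centroid among the first $O(n\log(2\kappa/\epsilon))$ has error below $\kappa\rho$. The centroid with the smallest residual then has error at most $\kappa^2\rho$. □

The dependence on $m$ in Corollary 3.8 is exact for our equations.

**Proposition 4.2.** *Let $\theta=1$, let $n$ be large, and let $3\le m\le n$. There is an $m$-vector method that finds the exact root of every member of Problem 3.1 within $2n^2/m$ steps.*

*Proof.* For a stored vector $a$, one step yields $Aa$, because $F(\tau a)=\tau Aa$ for large $\tau$. Two steps therefore produce $z=(A-I)(e_1+c_1)\in V_0$. Its $q$ coordinates are nonzero and the $\lambda_i$ are distinct. So $z,Az,\dots,A^{q-1}z$ is a basis of $V_0$.

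Let $J=\lceil q/(m-2)\rceil$. In at most $q-1$ further steps, compute and keep the vectors $A^{iJ}z$ with $0\le iJ<q$. They span a subspace $W$ of dimension at most $m-2$. Every $c\in V_0$ can be written as $\sum_{\nu<J}A^\nu a_\nu$ with $a_\nu\in W$. Horner's rule thus builds any known $c\in V_0$ in $J-1$ steps, using one working vector.

Suppose that the remaining stored vector is $\hat x_j=\sum_{i<j}u_i^*e_i$. By Lemma 3.3, only the index $j$ survives (3.3) at $\hat x_j$. Hence

$$F(\hat x_j)=\hat x_j-e_j-c_j .$$

A free search reveals $c_j$, and $J-1$ steps build it. One more step appends $F(\hat x_j)$ and produces $\hat x_{j+1}$. After $r$ stages we have $x^*$. The number of steps is at most

$$q+1+rJ\le n+1+\frac{3n^2}{4m}\le\frac{2n^2}m.\qquad\square$$

Table 1 compares the resulting bounds. For its first row, the Cayley–Hamilton theorem expresses the root as a polynomial in $F'(0)$ applied to $F(0)$, and Horner's rule evaluates it. The second row follows from Nesterov's accelerated method [20], which halves the error in $O(\sqrt\kappa\log(2\kappa))$ vector operations. The lower bounds follow from Theorem 3.7 with $\theta=\min\{1,(a-2)/10\}$.

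**Table 1.** Worst-case number of vector operations needed to halve the error in Algorithm 2.1, for fixed $a$ and fixed search width $b\ge1$.

| Equations satisfying (i) and (ii) | Lower bound | Upper bound |
|---|---|---|
| Linear, any $\kappa$ | – | $O(n)$ |
| Gradient, $\kappa\le n^2$ | – | $O(n\log n)$ |
| Gradient or general, $\kappa\le n^a$, $2<a<12$ | $\Omega(n^{1+(a-2)/10})$ | $O(n^2\log n)$ |
| Gradient or general, $\kappa\le n^a$, $a\ge12$ | $\Omega(n^2)$ | $O(n^2\log n)$ |

For gradients, $a=2$ is therefore the exact threshold for a count of $n^{1+o(1)}$. In the last row, the center of gravity method needs only $O(n\log n)$ evaluations. Every method in our model with a fixed number of stored vectors needs $\Omega(n^2)$.

## 5. Conclusion

We considered algorithms built from linear combinations, residuals and Jacobian–vector products. For strongly monotone equations with condition number at most $n^a$, where $a\ge12$ is fixed, their optimal worst-case cost is $n^2$ vector operations, up to a logarithmic factor. The corresponding cost for linear equations is $O(n)$. The gap appears even for symmetric Jacobians, and no conjugacy condition, CG parameter or line search removes it. Keeping $m$ vectors lowers the worst-case number of evaluations at best to order $n^2/m$.

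The exponent $12$ has not been optimized, although Nesterov's method shows that a quadratic bound for gradients requires $a\ge4$. The exact complexity for $2<a<12$ remains open.
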